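\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\mathbf{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf The $p$-spin model with external field at high temperature:}\\[1mm]
{\Large\bf a short proof of the central limit theorem for the overlaps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short and self-contained proof of the central limit theorem of
Bardina, M\'arquez-Carreras, Rovira and Tindel for the overlaps of the
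$p$-spin model with a positive external field. It holds under their high
temperature condition, for all joint moments, and with their error bound.
One exact identity, obtained by decoupling a single spin, is used twice.
It first bounds the moments of the overlap, and then gives an approximate
Gaussian integration by parts formula for the whole array of overlaps.
The limiting covariances and the $O(1/N)$ estimates for the mean overlap
and the free energy follow from the same formula.
\end{abstract}

\section{Introduction}

At high temperature, the overlaps of the Sherrington-Kirkpatrick (SK) model
with external field have Gaussian fluctuations of order $N^{-1/2}$. This was
shown by Talagrand, who computed all their joint moments (see \cite{T03},
\cite{T11}), and by Guerra and Toninelli \cite{GT}, who used characteristic
functions. For a single overlap, Kusuoka and Nakajima \cite{KN} have recently
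extended the convergence in law to the whole strict Almeida-Thouless region.

The corresponding theorem for $p$-spin interactions is due to Bardina,
M\'arquez-Carreras, Rovira and Tindel \cite{BMRT}, and our purpose is to
simplify its proof. Fix $p\ge2$ and $h>0$. For $N\ge p$ and
$\si\in\Sigma_N=\{-1,1\}^N$, let
$$
-H_N(\si)=\beta u_N\sum_{1\le i_1<\dots<i_p\le N}
g_{i_1,\dots,i_p}\si_{i_1}\cdots\si_{i_p}+h\sum_{i\le N}\si_i,
\qquad u_N^2=\frac{p!}{2N^{p-1}},
$$
where the $g_{i_1,\dots,i_p}$ are independent standard Gaussian variables.
Put $Z_N=\sum_\si\exp(-H_N(\si))$. The replicas $\si^1,\si^2,\dots$ are
independent samples from the Gibbs measure $Z_N^{-1}\exp(-H_N)$. We write
$\langle\cdot\rangle$ for the average over them, $\nu=\be\langle\cdot\rangle$,
and $R_{l,l'}=N^{-1}\sum_i\si_i^l\si_i^{l'}$ for their overlaps. Throughout the
paper, $\beta\ge0$ satisfies the condition of \cite{BMRT},
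\begin{equation}\tag{H}
8p^2\beta^2\exp(16p\beta^2)\le\frac12,
\end{equation}
and $q$ is the solution in $[0,1]$ of
\begin{equation}\label{q}
q=\be\tanh^2\big(h+\psi(q)^{1/2}Y\big),\qquad
\psi(x)=\frac{p\beta^2}{2}x^{p-1},
\end{equation}
with $Y$ standard Gaussian.

Set $X_{l,l'}=\sqrt N(R_{l,l'}-q)$. We will show that, for an explicit centered
Gaussian array $\xi=(\xi_{l,l'})$ and every polynomial $P$,
\begin{equation}\label{main}
\big|\nu(P(X))-\be P(\xi)\big|\le\frac{K(p,P)}{\sqrt N}.
\end{equation}
This gives the central limit theorems of \cite[Section 7]{BMRT} with their
rates. On the way we recover the exponential moments of $N(R_{1,2}-q)^2$, the
bound $|\nu(R_{1,2})-q|\le K/N$, and the replica symmetric formula with an
error $O(1/N)$.

The proof in \cite{BMRT} follows Talagrand's scheme. The variable
$R_{1,2}^{p-1}-q^{p-1}$ is split into components of three types, their
variances are found by three cavity computations, and the higher moments by
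three successive inductions. Since the variable is of degree $p-1$ in each
replica, $p-1$ spins are removed at a time. The same succession of variances
and inductions appears in the work of Sheng and Wu \cite{SW} on the
Ghatak-Sherrington model. The argument closest to ours is that of Guerra and
Toninelli \cite{GT}; see also \cite{CCM} for the Nishimori line. For $p=2$ and a
complex exponential $F$, they observe that the numbers $\nu(X_{l,l'}F)$,
with two additional replicas allowed, satisfy a closed linear system in the
limit. They sketch its derivation without writing its matrix, treat the
temperatures where it might be singular by a separate argument, and take the
covariance from \cite{Gu}. Their conclusion is convergence in law.

We keep this idea of a linear system. Our main observation is that the system
can be written in one line and solved by hand, for any number of replicas at
once, using two sums of the weights that occur in the cavity derivative. The
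solution is the Gaussian integration by parts formula itself, with its
covariance. No variance has to be computed beforehand and no pairs of replicas
have to be enumerated. Two further points shorten the proof. We take
$R_{1,2}$ rather than $R_{1,2}^{p-1}$ as the unknown, so that one spin is enough
for every $p$, and we bound its moments directly, without induction.

The tools are not new. The cavity interpolation of Section 2, the use of
symmetry between sites, the splitting into three types of components and the
replacement of Gibbs averages by fresh replicas are Talagrand's \cite{T03}.
Recognizing a Gaussian law through integration by parts is the principle of
Stein's method, and the convexity step in Theorem \ref{moments} is similar to
one used by Chatterjee \cite{Ch} for exchangeable pairs. No result of these
papers is assumed.

Section 2 establishes the cavity identity. Section 3 draws from it the moment
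bound and the integration by parts formula. Section 4, which is not needed
afterwards, treats the free energy, and Section 5 contains the central limit
theorems.

The letter $K$ and the symbol $O(\cdot)$ involve constants that may depend on
$p$, on the number of replicas and on the polynomials at hand, but not on $N$,
$\beta$, $h$ or the parameter $t$ introduced below. We write $u\simeq v$ when
$|u-v|\le K/\sqrt N$.

\section{The cavity method}

This section compares the system with one whose last spin is independent of
the others.

\subsection{Notations and definitions}

By (H), $|\psi'|\le\psi'(1)\le1/32$ on $[-1,1]$. Gaussian integration by parts
shows that the map $x\mapsto\be\tanh^2(h+\psi(x)^{1/2}Y)$ has derivative
$\frac12\psi'(x)\,\be(\tanh^2)''(h+\psi(x)^{1/2}Y)$. As $|(\tanh^2)''|\le2$, it
is a contraction of $[0,1]$. Hence $q$ is well defined. It is positive because
$h>0$, and it is a $C^1$ function of $\beta$ by the implicit function theorem.
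Let $\hat q_4=\be\tanh^4(h+\psi(q)^{1/2}Y)$ and
$$
\ka=\psi'(q),\qquad \ga_2=1-2q+\hat q_4,\qquad \ga_1=q-\hat q_4,\qquad
\ga_0=\hat q_4-q^2 .
$$
The three numbers $\ga_i$ lie in $[0,1]$.

The letters $a$ and $e$ denote unordered pairs of distinct replica indices.
For $e=\{l,l'\}$ we write $R_e=R_{l,l'}$, $X_e=X_{l,l'}$, and
$$
\ep_e=\si_N^l\si_N^{l'},\qquad \zeta_e=\ep_e-q .
$$
For a fixed $r\ge1$, only $O(N^{r-1})$ elements of $\{1,\dots,N\}^r$ have a
repeated entry or an entry equal to $N$. Therefore
\begin{equation}\label{count}
\frac{r!}{N^r}\sum_{i_1<\dots<i_r}\ \prod_{j\le r}\si_{i_j}^1\si_{i_j}^2
=R_{1,2}^r+O(1/N),
\end{equation}
whether or not the index $N$ is allowed in the sum.

The terms of $-H_N$ that contain $\si_N$ add up to $\si_N(h+g(\si))$, where
$$
g(\si)=\beta u_N\sum_{i_1<\dots<i_{p-1}<N}
g_{i_1,\dots,i_{p-1},N}\,\si_{i_1}\cdots\si_{i_{p-1}}.
$$
For $t\in[0,1]$, replace $g(\si)$ by
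$$
g_t(\si)=t^{1/2}g(\si)+(1-t)^{1/2}\psi(q)^{1/2}Y,
$$
with $Y$ independent of the disorder, and call $\langle\cdot\rangle_t$ and
$\nu_t=\be\langle\cdot\rangle_t$ the resulting averages. Each $\nu_t$ is a
probability measure invariant under permutations of the replicas, and
$\nu_1=\nu$ is also invariant under permutations of the sites.

The covariance of the Gaussian vector $(\si_Ng_t(\si))_\si$ has $t$-derivative
$$
D(\si,\si')=\si_N\si'_N\big(\be[g(\si)g(\si')]-\psi(q)\big),
$$
which is constant on the diagonal. Put $D_{l,l'}=D(\si^l,\si^{l'})$. Since
$\be g(\si)^2\le\psi(1)$, and by (\ref{count}) with $r=p-1$,
\begin{equation}\label{D}
|D_e|\le p\beta^2,\qquad D_e=\ep_e\big(\psi(R_e)-\psi(q)\big)+O(1/N).
\end{equation}

Under $\nu_0$, the last spins $(\si_N^l)_l$ are independent of all the other
spins. Given $Y$, they are independent with mean $\tanh(h+\psi(q)^{1/2}Y)$.
Thus $\nu_0(\zeta_a)=0$, and $\nu_0(\zeta_a\zeta_e)$ equals $1-q^2$, $q-q^2$ or
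$\hat q_4-q^2$ according as $|a\cap e|$ is $2$, $1$ or $0$. In one formula,
\begin{equation}\label{Gamma}
\Gamma_{a,e}:=\nu_0(\zeta_a\zeta_e)=\nu_0(\zeta_a\ep_e)
=\ga_2\mathbf 1_{\{a=e\}}+\ga_1|a\cap e|+\ga_0 .
\end{equation}

\subsection{The cavity identity}

Given $n\ge2$, define weights on the pairs by
$$
c_{l,l'}=1\quad(l<l'\le n),\qquad c_{l,n+1}=-n\quad(l\le n),\qquad
c_{n+1,n+2}=\frac{n(n+1)}2,
$$
all the others being zero. Then $\sum_e|c_e|=2n^2$, and
\begin{equation}\label{weights}
\sum_e c_e=0,\qquad\quad \sum_{e\ni l}c_e=-1\quad\mbox{for } l\le n.
\end{equation}
These are the two sums mentioned in the introduction. They are the values at
$r=0$ of the number $r(r-1)/2$ of pairs among $r$ replicas and of the number
$r-1$ of pairs containing a given replica; compare \cite{AC}.

\begin{proposition}\label{deriv}
For $f:\Sigma_N^n\to\mathbb R$ and $0<t<1$,
\begin{equation}\label{dnu}
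\frac{d}{dt}\nu_t(f)=\sum_e c_e\,\nu_t(fD_e).
\end{equation}
If $f\ge0$, then for all $t\in[0,1]$,
\begin{equation}\label{compare}
\nu_t(f)\le\exp(2n^2p\beta^2)\,\nu(f).
\end{equation}
\end{proposition}

\begin{proof}
The Gibbs average of $f$ is a smooth function of the vector
$(-H_N(\si))_\si$, with bounded derivatives. Its derivative in a direction
$\varphi:\Sigma_N\to\mathbb R$ is the Gibbs average of
$f\cdot(\sum_{l\le n}\varphi(\si^l)-n\varphi(\si^{n+1}))$. Applying this rule
again, with $n+1$ replicas, gives the Hessian. By Gaussian integration by
parts, $\frac d{dt}\nu_t(f)$ is half the expected Hessian contracted with $D$,
that is,
\begin{multline*}
\frac12\nu_t\Big(f\Big[\sum_{l\le n}\sum_{l'\le n+1}D_{l,l'}
-(n+1)\sum_{l\le n}D_{l,n+2}\\
-n\sum_{l'\le n+1}D_{n+1,l'}+n(n+1)D_{n+1,n+2}\Big]\Big).
\end{multline*}
The diagonal terms cancel, and for $l\le n$ we may replace $D_{l,n+2}$ by
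$D_{l,n+1}$. This is (\ref{dnu}). For $f\ge0$, it implies
$\frac d{dt}\nu_t(f)\ge-2n^2p\beta^2\nu_t(f)$ by (\ref{D}), and
(\ref{compare}) follows.
\end{proof}

Let $F$ be a function of the overlaps of the first $n$ replicas and let
$a\subset\{1,\dots,n\}$ be a pair. Symmetry between sites gives
$\nu(X_aF)=\sqrt N\,\nu(\zeta_aF)$. Integrating (\ref{dnu}), we obtain the
identity on which everything else rests:
\begin{equation}\label{identity}
\nu(X_aF)=\sqrt N\,\nu_0(\zeta_aF)
+\sum_ec_e\int_0^1\nu_t\big(\zeta_aF\sqrt N D_e\big)\,dt .
\end{equation}

\section{Behavior of the overlaps}

We use (\ref{identity}) twice: first we bound its right hand side, and then we
evaluate it.

\subsection{Exponential moments}

\begin{theorem}\label{moments}
Under {\rm (H)}, there is a constant $L$, depending only on $p$, such that
$\nu(X_{1,2}^{2k})\le(Lk)^k$ for all $k\ge1$. In particular
$\nu(\exp(X_{1,2}^2/(6L)))\le2$.
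\end{theorem}

\begin{proof}
In this proof $K$ does not depend on $k$. Put
$M=\nu(X_{1,2}^{2k})^{1/(2k)}$ and $\Lambda=\exp(8p\beta^2)$. Apply
(\ref{identity}) with $n=2$, $a=\{1,2\}$ and $F=f(X_a)$, where
$f(x)=x^{2k-1}$. The left hand side is $M^{2k}$.

Under $\nu_0$, given the spins at the first $N-1$ sites, $X_a$ takes two
values $x_\pm$ with probabilities $(1\pm q)/2$, and $x_+-x_-=2/\sqrt N$. Since
$f'$ is convex, the conditional mean of $\sqrt N\zeta_aF$ is
$$
(1-q^2)\,\frac{f(x_+)-f(x_-)}{x_+-x_-}\le
\frac{1-q^2}{2}\big(f'(x_+)+f'(x_-)\big).
$$
Now $f'\ge0$ and $(1-q^2)/2\le1\pm q$. Together with (\ref{compare}) and
Jensen's inequality, this gives
$$
\sqrt N\,\nu_0(\zeta_aF)\le2\nu_0(f'(X_a))\le4k\Lambda M^{2k-2}.
$$
For the second term of (\ref{identity}), we have $|\zeta_a|\le2$,
$\sum_e|c_e|=8$ and, by (\ref{D}),
\begin{equation}\label{Dbound}
\sqrt N|D_e|\le\psi'(1)|X_e|+K.
\end{equation}
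H\"older's inequality and symmetry between replicas give
$\nu_t(|X_a|^{2k-1}|X_e|)\le\nu_t(X_a^{2k})\le\Lambda M^{2k}$. Hence
$$
M^{2k}\le4k\Lambda M^{2k-2}+16\Lambda\psi'(1)M^{2k}+KM^{2k-1}.
$$
By (H), $16\Lambda\psi'(1)=8p(p-1)\beta^2\exp(8p\beta^2)\le1/2$. Thus
$M^2\le K(k+M)$, and $M^2\le Lk$. The last claim follows from the exponential
series and $k^k\le3^kk!$.
\end{proof}

\subsection{The cavity equations}

From now on, a polynomial means a fixed polynomial in finitely many of the
variables $X_e$, and $\partial_e$ is the derivative with respect to $X_e$.
By Theorem \ref{moments}, (\ref{compare}) and H\"older's inequality, every
polynomial $P$ satisfies $\nu_t(|P(X)|)\le K$. This bounds all the Taylor
remainders below.

\begin{lemma}\label{cavity}
Assume {\rm (H)}. If the polynomial $F$ and the pair $a$ involve only the first
$n$ replicas, then
\begin{equation}\label{system}
\nu(X_aF)\simeq\sum_ec_e\,\Gamma_{a,e}
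\big(\nu(\partial_eF)+\ka\,\nu(X_eF)\big).
\end{equation}
\end{lemma}

\begin{proof}
The variables $X_e^-=X_e-\zeta_e/\sqrt N$ do not depend on the last spins.
Let $P$ be a polynomial and $\phi$ a function of the last spins of finitely
many replicas, with $|\phi|\le4$. Using (\ref{dnu}) with (\ref{Dbound}), then
Taylor's formula, then independence, we get
$$
\nu_t(\phi P(X))\simeq\nu_0(\phi P(X))\simeq\nu_0(\phi P(X^-))
=\nu_0(\phi)\,\nu_0(P(X^-)).
$$
The case $\phi=1$, $t=1$ reads $\nu(P(X))\simeq\nu_0(P(X^-))$. Therefore
\begin{equation}\label{decouple}
\nu_t(\phi P(X))\simeq\nu_0(\phi)\,\nu(P(X)).
\end{equation}
We apply this to both terms of (\ref{identity}). Since
$\nu_0(\zeta_aF(X^-))=0$, a Taylor expansion of $F(X)-F(X^-)$ gives
$$
\sqrt N\,\nu_0(\zeta_aF)\simeq\sum_e\nu_0(\zeta_a\zeta_e\,\partial_eF)
\simeq\sum_e\Gamma_{a,e}\,\nu(\partial_eF),
$$
and $c_e=1$ whenever $\partial_eF\ne0$. Next, (\ref{D}) shows that
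$\sqrt ND_e=\ka\ep_eX_e+O((1+X_e^2)/\sqrt N)$, so that
$$
\nu_t\big(\zeta_aF\sqrt ND_e\big)\simeq\ka\,\nu_t(\zeta_a\ep_eX_eF)
\simeq\ka\,\Gamma_{a,e}\,\nu(X_eF).
$$
Inserting these two estimates in (\ref{identity}) proves the lemma.
\end{proof}

\subsection{An integration by parts formula}

We now solve (\ref{system}). Put $\la=\ga_2-2\ga_1$ and
$$
s_2=\frac{\ga_2}{1-\ka\ga_2},\qquad
s_1=\frac{\ga_1(1+\ka s_2)}{1-\ka\la},\qquad
s_0=\frac{\ga_0(1+\ka s_2)+2\ka(2\ga_1-\ga_0)s_1}{1-\ka\la}.
$$
The denominators are at least $31/32$, because $\ka\la\le\ka\ga_2\le1/32$.

\begin{theorem}\label{ibp}
Under {\rm (H)}, for every polynomial $F$ and every pair $a$,
\begin{equation}\label{stein}
\nu(X_aF)\simeq\sum_e\big(s_2\mathbf 1_{\{a=e\}}+s_1|a\cap e|+s_0\big)\,
\nu(\partial_eF).
\end{equation}
\end{theorem}

\begin{proof}
Choose $n$ so that $F$ and $a$ involve only replicas in $I=\{1,\dots,n-2\}$.
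By symmetry between replicas, $\nu(X_eF)$ depends on $e$ only through
$e\cap I$. We can therefore write
\begin{equation}\label{split}
\nu(X_{l,l'}F)=w_{l,l'}+x_l+x_{l'}+z,
\end{equation}
where $x_l=0$ unless $l\in I$, and $w_e=0$ unless $e\subset I$. Indeed, take
$z=\nu(X_{n-1,n}F)$ and $x_l=\nu(X_{l,n}F)-z$ for $l\in I$. Set
$$
d_e=\nu(\partial_eF),\qquad y_e=d_e+\ka w_e,\qquad \bar x=\sum_lx_l .
$$
The last factor in (\ref{system}) is then
$u_{l,l'}=y_{l,l'}+\ka(x_l+x_{l'}+z)$. By (\ref{weights}), for $l\le n$,
$$
\sum_{e\ni l}c_eu_e=\sum_{e\ni l}y_e+\ka(\bar x-2x_l-z),\qquad
\sum_ec_eu_e=\sum_ey_e-\ka\bar x .
$$
In view of (\ref{Gamma}), Lemma \ref{cavity} now says that, for $l<l'\le n$,
\begin{multline*}
w_{l,l'}+x_l+x_{l'}+z\simeq\ga_2y_{l,l'}
+\sum_{j\in\{l,l'\}}\Big(\ga_1\sum_{e\ni j}y_e+\ka\la x_j\Big)\\
+\Big(\ga_0\sum_ey_e+\ka(2\ga_1-\ga_0)\bar x+\ka\la z\Big).
\end{multline*}
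Take $\{l,l'\}$ with no element in $I$, then with one, then with two.
Subtracting, we obtain in turn
\begin{align*}
(1-\ka\la)\,z&\simeq\ga_0\sum_ey_e+\ka(2\ga_1-\ga_0)\bar x,\\
(1-\ka\la)\,x_l&\simeq\ga_1\sum_{e\ni l}y_e,\\
w_e&\simeq\ga_2y_e .
\end{align*}
The last line gives $w_e\simeq s_2d_e$, hence $y_e\simeq(1+\ka s_2)d_e$. The
middle line gives $x_l\simeq s_1\sum_{e\ni l}d_e$, hence
$\bar x\simeq2s_1\sum_ed_e$. The first line gives $z\simeq s_0\sum_ed_e$.
Substituting in (\ref{split}) yields (\ref{stein}).
\end{proof}

\begin{corollary}\label{mean}
Under {\rm (H)}, $|\nu(R_{1,2}^r)-q^r|\le K/N$ for each fixed integer $r\ge1$.
\end{corollary}

\begin{proof}
Taking $F=1$ in (\ref{stein}) gives $\nu(X_{1,2})\simeq0$. We conclude with
Theorem \ref{moments} and the expansion
\begin{equation}\label{power}
\sqrt N(R_e^r-q^r)=rq^{r-1}X_e+O\big(X_e^2/\sqrt N\big).
\end{equation}
\end{proof}

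\section{The free energy}

As in \cite{BMRT}, the estimate on the mean overlap determines
$p_N(\beta)=N^{-1}\be\log Z_N$. Let
$$
\Phi(\beta,x)=\frac{\beta^2}4\big(1-px^{p-1}+(p-1)x^p\big)+\log2
+\be\log\cosh\big(h+\psi(x)^{1/2}Y\big).
$$

\begin{theorem}
Under {\rm (H)}, $|p_N(\beta)-\Phi(\beta,q)|\le K/N$.
\end{theorem}

\begin{proof}
Gaussian integration by parts, (\ref{count}) and Corollary \ref{mean} give
$$
p_N'(\beta)=\frac{\beta u_N^2}{N}\sum_{i_1<\dots<i_p}
\Big(1-\nu\Big(\prod_{j\le p}\si_{i_j}^1\si_{i_j}^2\Big)\Big)
=\frac\beta2(1-q^p)+O(1/N).
$$
By (\ref{q}), the derivative of $v\mapsto\be\log\cosh(h+v^{1/2}Y)$ at
$v=\psi(q)$ is $(1-q)/2$. It follows that $\partial_x\Phi(\beta,q)=0$ and
$\partial_\beta\Phi(\beta,q)=\beta(1-q^p)/2$. Hence
$p_N(\beta)-\Phi(\beta,q(\beta))$ has derivative $O(1/N)$, uniformly on the
interval defined by (H). It vanishes at $\beta=0$.
\end{proof}

\section{Central Limit Theorems}

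It remains to read (\ref{stein}) as the recursion satisfied by Gaussian
moments. Clearly $s_2,s_1\ge0$. Also $s_0\ge0$, since (\ref{stein}) gives
$s_0\simeq\nu(X_{1,2}X_{3,4})=\be\langle X_{1,2}\rangle^2$. With independent
standard Gaussian variables $Y_e$, $Y_l$ $(l\ge1)$ and $Y_0$, define
$$
\xi_{l,l'}=s_2^{1/2}\,Y_{l,l'}+s_1^{1/2}\,(Y_l+Y_{l'})+s_0^{1/2}\,Y_0 .
$$
Set also $W_e=\sqrt N(R_e^{p-1}-q^{p-1})$ and $\rho=(p-1)q^{p-2}$. The
following theorem contains (\ref{main}).

\begin{theorem}\label{clt}
Under {\rm (H)}, for every polynomial $P$,
$$
\nu(P(X))\simeq\be P(\xi),\qquad\quad \nu(P(W))\simeq\be P(\rho\,\xi).
$$
\end{theorem}

\begin{proof}
The coefficient of $\nu(\partial_eF)$ in (\ref{stein}) is $\be[\xi_a\xi_e]$,
and $\be[\xi_aF(\xi)]=\sum_e\be[\xi_a\xi_e]\,\be[\partial_eF(\xi)]$. The first
claim follows for monomials by induction on the degree, and then by
linearity. By (\ref{power}) and Theorem \ref{moments},
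$\nu(P(W))\simeq\nu(P(\rho X))$, which gives the second.
\end{proof}

We finish by putting this result in the form given in \cite{BMRT}. Let
$$
A=\rho\,s_2^{1/2},\qquad B=\rho\,s_1^{1/2},\qquad C=\rho\,s_0^{1/2},
\qquad m(k)=\be Y^k .
$$
Let $\eta^l$ be the vector with entries $\si^l_{i_1}\cdots\si^l_{i_{p-1}}$,
indexed by $\{1,\dots,N\}^{p-1}$, so that
$\eta^l\cdot\eta^{l'}=N^{p-1}R_{l,l'}^{p-1}$. With $b=\langle\eta^1\rangle$, set
$$
T_{l,l'}=\frac{(\eta^l-b)\cdot(\eta^{l'}-b)}{N^{p-1}},\qquad
T_l=\frac{(\eta^l-b)\cdot b}{N^{p-1}},\qquad
T=\frac{b\cdot b}{N^{p-1}}-q^{p-1}.
$$
The next statement is \cite[Theorem 7.4]{BMRT}, of which Theorems 7.2 and 7.3
there are special cases.

\begin{theorem}\label{joint}
Assume {\rm (H)}. Consider nonnegative integers $k(l,l')$ for $l<l'\le n$,
$k(l)$ for $l\le n$, and $k_3$. Put $k_1=\sum k(l,l')$, $k_2=\sum k(l)$ and
$k=k_1+k_2+k_3$. Then
\begin{multline*}
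\Big|\nu\Big(\prod_{l<l'}T_{l,l'}^{k(l,l')}\prod_lT_l^{k(l)}\;T^{k_3}\Big)\\
-\frac{A^{k_1}B^{k_2}C^{k_3}}{N^{k/2}}\,m(k_3)\prod_{l<l'}m(k(l,l'))
\prod_lm(k(l))\Big|\le\frac{K(p,k)}{N^{(k+1)/2}}.
\end{multline*}
\end{theorem}

\begin{proof}
Give each of the $k$ factors two new replica indices $j,j'>n$ of its own.
The variables $\sqrt NT_{l,l'}$, $\sqrt NT_l$ and $\sqrt NT$ are the Gibbs
averages over $\si^j,\si^{j'}$ of
$$
W_{l,l'}-W_{l,j'}-W_{j,l'}+W_{j,j'},\qquad W_{l,j'}-W_{j,j'},\qquad W_{j,j'}
$$
respectively. So $N^{k/2}$ times our moment is the $\nu$-mean of a product of
$k$ such expressions. By Theorem \ref{clt}, we may replace $W$ by $\rho\,\xi$
at a cost $O(N^{-1/2})$. The three expressions become $AY_{l,l'}$, $BY_l$ and
$CY_0$, plus linear combinations of Gaussian variables whose index contains
$j$ or $j'$. These are centered and occur in no other factor, so they do not
contribute to the expectation. What is left is the stated product of moments.
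Finally, up to relabelling the replicas there are finitely many products of
$k$ factors, so the constant depends only on $p$ and $k$.
\end{proof}

Since $\rho^2\,\be\xi_{1,2}^2=A^2+2B^2+C^2$, the case $P(X)=X_{1,2}^k$ of
Theorem \ref{clt} is \cite[Theorem 7.5 and Corollary 7.6]{BMRT}:

\begin{corollary}
Under {\rm (H)}, for every integer $k\ge1$,
\begin{align*}
\Big|\nu\big((R_{1,2}^{p-1}-q^{p-1})^k\big)
-\frac{m(k)}{N^{k/2}}(A^2+2B^2+C^2)^{k/2}\Big|&\le\frac{K(p,k)}{N^{(k+1)/2}},\\
\Big|\nu\big((R_{1,2}-q)^k\big)
-\frac{m(k)}{N^{k/2}}\,\frac{(A^2+2B^2+C^2)^{k/2}}{((p-1)q^{p-2})^k}\Big|
&\le\frac{K(p,k)}{N^{(k+1)/2}}.
\end{align*}
\end{corollary}

\begin{remark}\rm
We have $\ka=\beta^2p\rho/2$, $\la=1-4q+3\hat q_4$ and
$2\ga_1-\ga_0=2q+q^2-3\hat q_4$. Thus $A$, $B$, $C$ are the constants of
\cite[Section 6]{BMRT}, apart from a misprint in the arXiv version, whose
numbering we follow. In
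$$
A^2=\frac{(p-1)^2q^{2(p-2)}(1-2q+\hat q_4)}
{1-\frac12\beta^2p(p-1)q^{p-2}(1-2q+\hat q_4)},
$$
the exponent $2(p-2)$ is printed as $2(p-1)$ in Proposition 6.1 there,
although the proof of that proposition gives $2(p-2)$. Theorem \ref{clt} also
yields
$$
\nu\big((R_{1,3}^{p-1}-R_{1,4}^{p-1}-R_{2,3}^{p-1}+R_{2,4}^{p-1})^2\big)
=\frac{4A^2}{N}+O(N^{-3/2})
$$
under (H), which is \cite[Proposition 5.1]{BMRT}. The positivity of the
denominator $1-\ka\ga_2$ is the $p$-spin form of the Almeida-Thouless
condition \cite{AT}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} M. Aizenman, P. Contucci: On the stability of the quenched state
in mean field spin glass models. {\it J. Stat. Phys.} {\bf 92} (1998),
765--783.

\bibitem{AT} J. R. L. de Almeida, D. J. Thouless: Stability of the
Sherrington-Kirkpatrick solution of a spin glass model. {\it J. Phys. A}
{\bf 11} (1978), 983--990.

\bibitem{BMRT} X. Bardina, D. M\'arquez-Carreras, C. Rovira, S. Tindel: The
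$p$-spin interaction model with external field. {\it Potential Anal.}
{\bf 21} (2004), 311--362. arXiv:math/0212201.

\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione: Central limit theorem for
the overlaps on the Nishimori line. arXiv:2305.19943.

\bibitem{Ch} S. Chatterjee: Stein's method for concentration inequalities.
{\it Probab. Theory Related Fields} {\bf 138} (2007), 305--321.

\bibitem{Gu} F. Guerra: Sum rules for the free energy in the mean field spin
glass model. {\it Fields Inst. Commun.} {\bf 30} (2001), 161--170.

\bibitem{GT} F. Guerra, F. L. Toninelli: Central limit theorem for
fluctuations in the high temperature region of the Sherrington-Kirkpatrick
spin glass model. {\it J. Math. Phys.} {\bf 43} (2002).
arXiv:cond-mat/0201092.

\bibitem{KN} S. Kusuoka, S. Nakajima: A quantitative replica-symmetric bound
for Sherrington-Kirkpatrick model in the entire de Almeida-Thouless region.
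arXiv:2608.23413.

\bibitem{SW} Y. Sheng, Q. Wu: Central limit theorem of overlap for the mean
field Ghatak-Sherrington model. arXiv:2312.15774.

\bibitem{T03} M. Talagrand: {\it Spin Glasses: A Challenge for
Mathematicians.} Springer, 2003.

\bibitem{T11} M. Talagrand: {\it Mean Field Models for Spin Glasses,
Volume I.} Springer, 2011.

\end{thebibliography}

\end{document}
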